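\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\nm}[1]{\|#1\|}

\title{On the worst-case error growth of the relaxed greedy deterministic column method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For linear least-squares problems, the relaxed greedy deterministic column (RGDC) method of Wu, Cui and Zuo reduces the residual at every step, but it need not reduce the solution error. We determine how the worst-case growth of this error depends on the relaxation parameter $\theta\in[0,1]$. If the matrix has $n$ unit columns and rank at most $r$, the error grows by at most $\sqrt n\,(1+12B)^r$, where $B=B(n,\theta)$ is explicit and does not involve the condition number. For $n$ divisible by $4$ and $5\le r\le n/12$, we construct such systems on which RGDC, started from zero, stops at a solution whose norm exceeds the least possible one by the factor $\frac{\sqrt n}{40}\max\{3/2,B/85\}^{r-5}$. In this range $B$ is therefore the correct base, up to an absolute constant. For $\theta=n^{-\alpha}$ its exponent in $n$ is a staircase function of $\alpha$ with infinitely many plateaus. For $\theta=0$ we have $B=n^{1/4}$, and the worst-case error growth on nonsingular systems with unit columns is superexponential, of order $n^{\Theta(n)}$.
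\end{abstract}

\section{Introduction}\label{sec1}
Given $A\in\R^{m\times n}$ with columns of Euclidean norm one and $b\in\R^m$, we study column iterations for the least-squares problem
\begin{equation}\label{eq:LS}
\min_{x\in\R^n}\nm{b-Ax}_2 .
\end{equation}
No assumption is made on the rank or the conditioning of $A$.

The Kaczmarz and coordinate descent methods are the basic row and column solvers. Linear convergence of their randomized versions was proved by Strohmer and Vershynin \cite{SV09} and by Leventhal and Lewis \cite{LL10}. Bai and Wu \cite{BW18a,BW18b,BW19} restricted the random choice to indices whose loss reaches a convex combination of the largest and the mean loss; see also Zhang and Guo \cite{ZG20}. Chen and Huang \cite{CH22} used all admissible rows at once. Wu, Cui and Zuo \cite{WCZ22} allowed an arbitrary weight $\theta\in[0,1]$ in this block update and obtained the relaxed greedy deterministic row (RGDR) and column (RGDC) methods. A related column method with momentum is given in \cite{TDQG24}.

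The two convergence theorems in \cite{WCZ22} control different quantities. For RGDR the solution error contracts. For RGDC only its image under $A$ is shown to contract, although the experiments there measure the solution error for both methods. If $A$ has full column rank, this limits the growth of the solution error only by the condition number. If $A$ is rank deficient, the estimate does not tell which solution is reached.

Ma, Needell and Ramdas \cite{MNR15} observed that randomized coordinate descent does not, in general, find the least norm solution. Vogt \cite{Vogt18} showed that $L_2$-boosting, a greedy single-column method, can miss a sparse solution which basis pursuit recovers. Slowly convergent instances of matching pursuit in infinite dimension were built by Livshitz and Temlyakov \cite{LT03} and by Klusowski and Siegel \cite{KS23}. At the other extreme, when all columns are updated, Gupta, Balakrishnan and Ramdas \cite{GBR21} proved that the path of gradient descent on a convex quadratic is at most $O(\sqrt n)$ times as long as the initial distance to the solution set. Since a smaller $\theta$ gives larger blocks, one might expect RGDC to approach this benign behavior as $\theta$ decreases.

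In this work we show that the opposite holds in the worst case. Put
\begin{equation}\label{eq:B}
t=\Big(\theta+\frac{1-\theta}{n}\Big)^{1/2}
\quad\text{and}\quad
B=B(n,\theta)=\max_{j=1,2,\dots}\ \min\{t^{-j},\sqrt n\}^{1/(j+1)} .
\end{equation}
Let $\Gamma_\theta(n,r)$ be the supremum of $\nm{x^{(\infty)}}_2/\nm{A^\dag b}_2$ over all $A$ with $n$ unit columns and rank at most $r$ and all $b$ with $A^Tb\ne0$, where $x^{(\infty)}$ is the limit of RGDC started from zero. For all $\theta\in[0,1]$, all $n$ divisible by $4$ and $5\le r\le n/12$, we prove that
\begin{equation}\label{eq:main}
\frac{\sqrt n}{40}\max\Big\{\frac32,\frac{B}{85}\Big\}^{r-5}
\le\Gamma_\theta(n,r)\le\sqrt n\,(1+12B)^r .
\end{equation}
The upper bound needs no restriction on $n$ and $r$. As $\theta$ decreases from $1$ to $0$, the base $B$ rises along a staircase from $1$ to $n^{1/4}$. For $\theta<1$ the same examples give transient error growth on nonsingular systems. To our knowledge, neither a bound independent of the conditioning nor a lower bound of this kind has appeared for RGDC. The results concern exact arithmetic, and the examples are extremely ill-conditioned.

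The rest of this section fixes the notation. Section \ref{sec2} recalls RGDC and its known convergence estimate. Section \ref{sec3} proves the two bounds in \eqref{eq:main}. Section \ref{sec4} treats nonsingular systems and evaluates the bounds in three ranges of $\theta$, and Section \ref{sec5} concludes.

\medskip
\noindent{\bf Notation.} We write $\nm{\cdot}_p$ for the $\ell_p$ norm, $A^\dag$ for the pseudoinverse, $A_{:,J}$ for the columns indexed by $J$, and $\sigma_{\max}$, $\sigma_{\min}$ for the largest and the smallest nonzero singular value. The vector obtained by stacking $u$ and $v$ is $(u;v)$. The dual of a norm $\nm{\cdot}$ is $\nm{y}_*=\max\{y^Tv:\nm v\le1\}$. The sign function acts entrywise, with ${\rm sign}(0)=0$.

\section{The relaxed greedy deterministic column method}\label{sec2}
For a nonzero vector $y$ of any length $N$, define the threshold $\tau(y)$ and the vector $\cT(y)$ by
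\begin{equation}\label{eq:T}
\tau(y)=\Big(\theta\nm y_\infty^2+(1-\theta)\frac{\nm y_2^2}{N}\Big)^{1/2},
\qquad
\cT(y)_j=\begin{cases}y_j,&|y_j|\ge\tau(y),\\0,&\text{otherwise.}\end{cases}
\end{equation}
Then $y^T\cT(y)=\nm{\cT(y)}_2^2>0$, and
\begin{equation}\label{eq:tau}
\tau(y)\ge t\nm y_\infty\qquad\text{whenever }N\le n .
\end{equation}
For unit columns, the method of \cite{WCZ22} takes the following form.

\medskip
\noindent{\bf The RGDC method.} {\it Choose $x^{(0)}\in\R^n$ and $\theta\in[0,1]$. For $k=0,1,2,\dots$, compute $y^{(k)}=A^T(b-Ax^{(k)})$. Stop if $y^{(k)}=0$. Otherwise set}
\begin{equation}\label{eq:RGDC}
x^{(k+1)}=x^{(k)}+\frac{\nm{\xi_k}_2^2}{\nm{A\xi_k}_2^2}\,\xi_k,
\qquad \xi_k=\cT(y^{(k)}).
\end{equation}

The step length is that of exact line search. It is the only one for which $\xi_k^Ty^{(k+1)}=0$. The known estimate is as follows.

\begin{theorem}[{\cite[Theorem 3.2]{WCZ22}}]\label{thm:WCZ}
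Let $A$ have unit columns, let $V_k$ be the support of $\xi_k$, and let $n_k$ be the number of nonzero entries of $y^{(k)}$. For $k\ge1$,
\[
\nm{Ax^{(k+1)}-AA^\dag b}_2^2\le
\Big(1-\Big(\frac{\theta}{n_k}+\frac{1-\theta}{n}\Big)\frac{|V_k|\,\sigma_{\min}^2(A)}{\sigma_{\max}^2(A_{:,V_k})}\Big)
\nm{Ax^{(k)}-AA^\dag b}_2^2 .
\]
\end{theorem}

The statement in \cite{WCZ22} also identifies the limit as $A^\dag b$. That conclusion requires full column rank, and \eqref{eq:main} measures how badly it can fail otherwise. Our proofs do not use Theorem \ref{thm:WCZ}.

\section{The error growth of RGDC}\label{sec3}
The formula for $B$ comes from two kinds of steps. A \emph{spreading} step moves the error to about $t^{-2}$ times as many coordinates and keeps its $\ell_2$ norm up to a constant. A \emph{collecting} step moves the error to a bounded number of coordinates and keeps its $\ell_1$ norm up to a constant. Thus $j$ spreading steps and one collecting step multiply the $\ell_2$ norm by about $\min\{t^{-j},\sqrt n\}$. We show that nothing substantially worse can happen, and that each such step can be realized with one unit of rank.

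\subsection{The upper bound}
We first bound the length of the path in an arbitrary norm, and then construct a norm adapted to \eqref{eq:T}. Comparing the residual with the accumulated step length is an idea of DeVore and Temlyakov \cite{DT96}.

\begin{lemma}\label{lem:path}
Let $\nm\cdot$ be a norm on $\R^n$ such that
\begin{equation}\label{eq:angle}
\nm y_*\,\nm{\cT(y)}\le D\,\nm{\cT(y)}_2^2\qquad\text{for all }y\ne0 .
\end{equation}
If ${\rm rank}(A)\le r$ and $x^*$ is any solution of \eqref{eq:LS}, then the RGDC iterates satisfy, for every $K$,
\[
L_K:=\nm{x^{(0)}-x^*}+\sum_{k<K}\nm{x^{(k+1)}-x^{(k)}}\le(1+6D)^r\nm{x^{(0)}-x^*}.
\]
\end{lemma}

\begin{proof}
Write $\Delta_k=x^{(k+1)}-x^{(k)}$ and $e_k=A(x^*-x^{(k)})$, so that $y^{(k)}=A^Te_k$. We may assume that $y^{(k)}\neq0$ for $k<K$. Define
\[
q_k=\frac{e_k}{\nm{e_k}_2},\qquad \rho_k=\frac{\nm{e_k}_2}{L_k},\qquad \omega_k=\frac{\nm{y^{(k)}}_*}{\nm{e_k}_2}.
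\]
Exact line search and \eqref{eq:angle} give $\nm{e_k}_2^2-\nm{e_{k+1}}_2^2=\Delta_k^Ty^{(k)}\ge\nm{y^{(k)}}_*\nm{\Delta_k}/D$. Hence
\begin{equation}\label{eq:step}
\nm{\Delta_k}\le\frac{2D}{\omega_k}\big(\nm{e_k}_2-\nm{e_{k+1}}_2\big).
\end{equation}
Moreover, $|e_i^Te_k|=|(x^*-x^{(i)})^Ty^{(k)}|\le L_i\nm{y^{(k)}}_*$, that is,
\begin{equation}\label{eq:inner}
|q_i^Tq_k|\le\omega_k/\rho_i .
\end{equation}
Taking $i=k$ shows that $\rho_k\le\omega_k$.

Associate the interval $J_k=[\rho_k,3\omega_k]$ with step $k$. Suppose that $J_{k_1},\dots,J_{k_s}$ are pairwise disjoint, listed from right to left. Then $\rho_{k_i}>3\omega_{k_{i+1}}\ge3\rho_{k_{i+1}}$, and \eqref{eq:inner} yields $|q_{k_i}^Tq_{k_l}|<3^{-(l-i)}$ for $i<l$. The Gram matrix of these unit vectors is strictly diagonally dominant, so they are linearly independent. They lie in the range of $A$, whence $s\le r$.

It follows that at most $r$ points suffice to meet all of $J_0,\dots,J_{K-1}$. This is Gallai's classical argument: take the smallest right endpoint, discard the intervals containing it, and repeat. The intervals whose endpoints are taken are pairwise disjoint.

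We can thus divide the steps into at most $r$ classes so that the intervals in each class have a common point. If $i$ is the first step of a class, then $3\omega_k\ge\rho_i$ for every $k$ in that class. By \eqref{eq:step} and the monotonicity of $\nm{e_k}_2$, the steps of the class have total length at most
\[
6D\,\nm{e_i}_2/\rho_i=6D\,L_i .
\]
Order the classes by their first steps. Then $L_i$ is at most $L_0$ plus the total length of the earlier classes. Adding a class therefore multiplies this total by at most $1+6D$.
\end{proof}

\begin{lemma}\label{lem:norm}
There is a norm on $\R^n$ that satisfies \eqref{eq:angle} with $D=2B$, and for which $\nm v_1\le\nm v\le\sqrt n\,\nm v_2$ for all $v$.
\end{lemma}

\begin{proof}
For $S,S'\in[1,n]$, let
\[
\gamma(S,S')=\min\big\{t^{-1},\max\{1,\sqrt{S'/S}\}\big\}.
\]
As is standard for maximum cycle mean problems, introduce the potential
\[
\phi(S)=\sup\Big\{B^{-l}\prod_{i=0}^{l-1}\gamma(S_i,S_{i+1}):\ l\ge0,\ S_0=S,\ S_1,\dots,S_l\in[1,n]\Big\}.
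\]
A stretch of $j$ consecutive increases of $S_i$ contributes at most $\min\{t^{-j},\sqrt n\}\le B^{j+1}$ to the product. A step that is not an increase contributes $1$. Every maximal stretch, except one at the very start, is preceded by such a step, which absorbs the extra factor $B$. A sequence with $S_0=n$ cannot start with an increase. Since $B\ge1$, we obtain
\begin{equation}\label{eq:phi}
1\le\phi(S)\le B,\qquad\phi(n)=1,\qquad\gamma(S,S')\,\phi(S')\le B\,\phi(S),
\end{equation}
where the last inequality follows by prefixing $S$ to a sequence that starts at $S'$.

Let $\nm v_{[S]}=\max\{\nm v_1,\sqrt S\,\nm v_2\}$, the $J$-functional of interpolation theory, and let $\nm\cdot_{[S]*}$ be its dual norm. Define
\[
\nm y_*=\sup_{1\le S\le n}\frac{\nm y_{[S]*}}{\phi(S)},
\]
and let $\nm\cdot$ be the dual of $\nm\cdot_*$. We have $\nm y_*\le\nm y_\infty$, so duality gives
\[
\nm v_1\le\nm v\le\phi(S)\,\nm v_{[S]}\qquad(1\le S\le n).
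\]
For $S=n$ the right-hand side equals $\sqrt n\,\nm v_2$.

Now fix $y\ne0$, and put $d=\cT(y)$, $\tau=\tau(y)$ and $S'=\nm d_1^2/\nm d_2^2\in[1,n]$. Then $\nm d\le\phi(S')\nm d_1$. From \eqref{eq:tau} and from $y^Tv\le\tau\nm v_1+\nm d_2\nm v_2$ we get
\[
\nm y_{[S]*}\le\min\big\{\tau/t,\ \tau+\nm d_2/\sqrt S\big\}.
\]
Every nonzero entry of $d$ has modulus at least $\tau$, so $\tau\nm d_1\le\nm d_2^2$. Consequently,
\[
\nm y_{[S]*}\,\nm d_1\le\min\big\{t^{-1},1+\sqrt{S'/S}\big\}\nm d_2^2\le2\gamma(S,S')\,\nm d_2^2 .
\]
Multiply by $\phi(S')/\phi(S)$, use \eqref{eq:phi}, and take the supremum over $S$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $A$ have $n$ unit columns and rank at most $r$, and let $\theta\in[0,1]$. For every $b$ and $x^{(0)}$, the RGDC iterates converge to a solution $x^{(\infty)}$ of \eqref{eq:LS}. For every solution $x^*$ of \eqref{eq:LS},
\begin{equation}\label{eq:upper}
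\nm{x^{(0)}-x^*}_1+\sum_{k\ge0}\nm{x^{(k+1)}-x^{(k)}}_1\le\sqrt n\,(1+12B)^r\,\nm{x^{(0)}-x^*}_2 .
\end{equation}
In particular, the right-hand side bounds $\nm{x^{(k)}-x^*}_2$ for all $k$, and $\Gamma_\theta(n,r)\le\sqrt n\,(1+12B)^r$.
\end{theorem}

\begin{proof}
Lemmas \ref{lem:path} and \ref{lem:norm} give \eqref{eq:upper}, so the iterates converge. By \eqref{eq:RGDC}, $\nm{x^{(k+1)}-x^{(k)}}_2\ge\nm{y^{(k)}}_\infty/\sigma_{\max}^2(A)$. Hence the limit satisfies the normal equations. The last assertions follow from the triangle inequality, with $x^{(0)}=0$ and $x^*=A^\dag b$ for the bound on $\Gamma_\theta$.
\end{proof}

\subsection{Matrices with prescribed RGDC steps}
As in \cite{KS23,LT03}, we choose the trajectory first and then fit a matrix to it. The obstacle here is exact line search. It makes $y^{(k+1)}$ orthogonal to the last step, whereas we want the next step to act on the error that the last step has just created. We therefore insert a very short step between any two prescribed ones. All the short steps use the same two auxiliary coordinates, so together they add only two to the rank.

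Call $p\ne0$ \emph{regular} if $\theta=1$ or if no entry of $p$ has modulus $\tau(p)$. Regularity is an open condition. If $p$ is regular, then
\begin{equation}\label{eq:stable}
\cT(p+w)=\cT(p)\quad\text{for all small $w$ that vanish on the support of $\cT(p)$.}
\end{equation}

\begin{lemma}\label{lem:real}
Let $z_0\in\R^N$, let $p_0,\dots,p_{K-1}\in\R^N$ be regular, and define
\begin{equation}\label{eq:oblique}
d_k=\cT(p_k),\qquad\lambda_k=\frac{p_k^Tz_k}{\nm{d_k}_2^2},\qquad z_{k+1}=z_k-\lambda_kd_k\qquad(0\le k<K).
\end{equation}
Assume the following.
\begin{enumerate}
\item[\rm(i)] $\lambda_k>0$ for $k<K$, and $p_{k+1}^Td_k<0$ for $k<K-1$.
\item[\rm(ii)] $p_i^Td_k=0$ for $i<k$.
\item[\rm(iii)] Each $d_k$ is nonzero in a position $j_k$ where $d_0,\dots,d_{k-1}$ vanish, and $z_0$ is nonzero in a position $j_*$ where all $d_k$ vanish.
\item[\rm(iv)] $z_0$ and all $p_k$ vanish in the last two positions.
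\end{enumerate}
Let $\Lambda<\nm{z_K-z_0}_2/\nm{z_0}_2$. Then there are $A\in\R^{(K+3)\times2N}$ with unit columns and $x^\circ\in\R^{2N}$ such that RGDC, with $b=Ax^\circ$ and $x^{(0)}=0$, stops after $2K-1$ steps at a point of Euclidean norm greater than $\Lambda\nm{x^\circ}_2$. All nonzero vectors $y^{(k)}$ in this run are regular.
\end{lemma}

\begin{proof}
By \eqref{eq:oblique} and (ii), $p_k^Tz_l=0$ for $k<l$. Condition (iii) gives the following interpolation property for $-1\le k<K$:
\begin{equation}\label{eq:interp}
\begin{gathered}
\text{the values $w^Tz_{k+1},\dots,w^Tz_K$ can be prescribed arbitrarily}\\
\text{by a unique $w$ supported on $\{j_*,j_{k+1},\dots,j_{K-1}\}$.}
\end{gathered}
\end{equation}
Indeed, consecutive differences prescribe $w^Td_l$ for $k<l<K$. This is a nonsingular triangular system for the entries in positions $j_l$. The value $w^Tz_K$ then determines the entry in position $j_*$.

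\smallskip
\noindent\emph{Scales.} Let $\varepsilon>0$ be small. All $O$ and $o$ symbols refer to $\varepsilon\to0$ with the data of the lemma fixed. Put
\[
M_k=\varepsilon^{3^k},\qquad\eta_k=\big(-M_{k+1}\lambda_k\,p_{k+1}^Td_k\big)^{1/2}\quad(k<K-1),\qquad\eta_{K-1}=\eta_K=0 .
\]
For $k<K-1$, condition (i) shows that $\eta_k$ is a positive constant times $M_k^{3/2}$. So $\eta_k=o(M_k)$ and $M_{k+1}=o(\eta_k)$.

Let $u_k$ be the $(N-1)$-th coordinate vector for even $k$, and the $N$-th for odd $k$. By \eqref{eq:interp} with $k=-1$, there are vectors $c_k$, depending only on the parity of $k$ and supported on $\{j_*,j_0,\dots,j_{K-1}\}$, such that
\begin{equation}\label{eq:c}
\lambda_kc_k^Td_k=\eta_k,\qquad\lambda_kc_{k+1}^Td_k=-2\eta_{k+1}\quad(0\le k<K),\qquad c_0^Tz_K=c_1^Tz_K=0 .
\end{equation}
They satisfy $c_k=o(1)$.

\smallskip
\noindent\emph{The Gram matrix.} Put $v_K=0$. For $k=K-1,\dots,0$, define
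\[
v_k=M_kp_k+w_k-2\eta_kc_k,
\]
where $w_k$ is given by \eqref{eq:interp} and the conditions
\[
w_k^Tz_l=v_l^Tz_k+2\eta_kc_k^Tz_l\qquad(k<l\le K).
\]
Then $v_k^Tz_l=v_l^Tz_k$ for all $k,l\le K$. Downward induction gives $w_k=O(M_{k+1}+\eta_k)=o(M_k)$, and so $v_k=M_k(p_k+o(1))$.

The symmetric matrix $H=(v_k^Tz_l)_{0\le k,l<K}$ has diagonal entries $M_k(\lambda_k\nm{d_k}_2^2+o(1))$. For $k<l$, its $(k,l)$ entry is $O(M_l)=o(\sqrt{M_kM_l})$. Hence $H$ is positive definite for small $\varepsilon$. With $Y=[v_0,\dots,v_{K-1}]$, define
\[
G=YH^{-1}Y^T+(u_0+c_0)(u_0+c_0)^T+(u_1+c_1)(u_1+c_1)^T .
\]
The first term is the multisecant formula of quasi-Newton methods. It maps $z_k$ to $v_k$ for $0\le k\le K$, and it annihilates $u_0$ and $u_1$ by (iv). The matrix $G$ is positive semidefinite, of rank at most $K+2$.

\smallskip
\noindent\emph{The trajectory.} Consider the iteration that moves from $Z$ along $\cT(GZ)$ to the unique point $Z'$ with $\cT(GZ)^TGZ'=0$. Let $Z_k$ agree with $z_k$ except in the last two positions, which are chosen so that
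\[
(u_k+c_k)^TZ_k=2\eta_k,\qquad(u_{k+1}+c_{k+1})^TZ_k=0 .
\]
Then $Z_0=z_0+o(1)$, $Z_K=z_K$, $GZ_K=0$, and
\begin{equation}\label{eq:grad}
GZ_k=M_kp_k+w_k+2\eta_ku_k\qquad(k<K).
\end{equation}
The last two terms in \eqref{eq:grad} are $o(M_k)$ and vanish on the supports of $d_0,\dots,d_k$. By \eqref{eq:stable}, $\cT(GZ_k)=M_kd_k$.

Let $Z_k'=Z_k-\lambda_kd_k$. It follows from \eqref{eq:c} that $Z_k'=Z_{k+1}+\eta_ku_k$, and therefore
\[
GZ_k'=GZ_{k+1}+\eta_k(u_k+c_k).
\]
For $k=K-1$ this vector is zero. For $k<K-1$, \eqref{eq:c} and \eqref{eq:grad} give
\[
\lambda_kd_k^TGZ_k'=M_{k+1}\lambda_k\,p_{k+1}^Td_k+\eta_k^2=0 .
\]
In both cases the iteration moves from $Z_k$ to $Z_k'$. For $k<K-1$ we have $GZ_k'=\eta_k(u_k+o(1))$, so the next direction is a multiple of $u_k$. Since $u_k^TGZ_{k+1}=0$, that step ends at $Z_{k+1}$. The trajectory is thus
\[
Z_0,\ Z_0',\ Z_1,\ Z_1',\ \dots,\ Z_{K-1},\ Z_{K-1}'=z_K .
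\]
Because $p_k$ and $u_k$ are regular, so are all nonzero vectors $GZ$ along it when $\varepsilon$ is small.

\smallskip
\noindent\emph{Unit columns.} Write a small positive multiple of $G$ as $W^TW$, where $W$ has $K+2$ rows and columns of norm at most one. Set $s_j=(1-\nm{W_{:,j}}_2^2)^{1/2}$ and
\[
A=\begin{bmatrix}W&-W\\s^T&s^T\end{bmatrix},\qquad x^\circ=(Z_0;-Z_0).
\]
The columns of $A$ have norm one. If $x^\circ-x=(Z;-Z)$, then $A^T(b-Ax)$ is a fixed positive multiple of $(GZ;-GZ)$. Since $\tau((y;-y))=\tau(y)$, RGDC preserves this form of the error and acts on $Z$ by the iteration above. It stops at $(Z_0-z_K;\,z_K-Z_0)$. The ratio of the norm of this point to $\nm{x^\circ}_2$ tends to $\nm{z_K-z_0}_2/\nm{z_0}_2$ as $\varepsilon\to0$.
\end{proof}

\subsection{The lower bound}
It remains to choose the vectors $p_k$.

\begin{theorem}\label{thm:lower}
Let $\theta\in[0,1]$, let $n$ be divisible by $4$, and let $5\le r\le n/12$. There are $A\in\R^{r\times n}$ with unit columns and $x^\circ\in\R^n$ such that RGDC, with $b=Ax^\circ$ and $x^{(0)}=0$, stops after $2r-7$ steps at a solution $x^{(\infty)}$ with
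\begin{equation}\label{eq:lower}
\frac{\nm{x^{(\infty)}}_2}{\nm{A^\dag b}_2}\ge\frac{\nm{x^{(\infty)}}_2}{\nm{x^\circ}_2}>\frac{\sqrt n}{40}\max\Big\{\frac32,\frac B{85}\Big\}^{r-5}.
\end{equation}
All nonzero vectors $y^{(k)}$ in this run are regular.
\end{theorem}

\begin{proof}
The first inequality holds because $A^\dag b$ is the least norm solution. For the second we apply Lemma \ref{lem:real} with
\[
K=r-3,\qquad N=n/2,\qquad Q=n/4-1,\qquad P=\lfloor Q/12\rfloor .
\]
Since $n\ge12r\ge60$ and $4$ divides $n$, we have $P>n/100$ and $3P+2K\le Q$.

For $f\in\R^Q$, let $\chi_f$ be the indicator vector of the zero entries of $f$. Define two vectors in $\R^N$,
\[
E(f)=(f;f;0;0),\qquad F(f)=(f+\chi_f;\ f-\chi_f;\ 0;0).
\]
They satisfy $F(f)^TE(v)=E(f)^TE(v)=2f^Tv$. We shall take $p_k=\pm E(f_k)$ or $p_k=\pm F(f_k)$, with $d_k=\pm E(\hat d_k)$ and $z_k=E(\hat z_k)$. Then (iv) holds, and \eqref{eq:oblique} becomes
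\begin{equation}\label{eq:half}
\hat z_{k+1}=\hat z_k-\frac{f_k^T\hat z_k}{\nm{\hat d_k}_2^2}\,\hat d_k,
\end{equation}
whatever the signs are.

The map $F$ serves to raise the mean in \eqref{eq:T}. Suppose that one entry of $f$ equals $2$ and the others lie in $\{0,\pm1\}$. Then $F(f)$ has two entries $2$, two entries $0$ and $N-4$ entries $\pm1$, so
\begin{equation}\label{eq:flat}
\tau(F(f))^2=4\theta+(1-\theta)(1+4/N).
\end{equation}
Hence $F(f)$ is regular, and only its two entries equal to $2$ are selected.

In both cases below, $\hat z_0=h_0$ is the indicator vector of $P$ coordinates, and $g_1,\dots,g_K$ are distinct coordinate vectors outside its support.

\medskip
\noindent{\bf Case 1: $B/85\le3/2$.} Take $f_k={\rm sign}(\hat z_k)+2g_{k+1}$ and $p_k=F(f_k)$. By \eqref{eq:flat}, $\hat d_k=2g_{k+1}$, and \eqref{eq:half} reads
\[
\hat z_{k+1}=\hat z_k-\tfrac12\nm{\hat z_k}_1\,g_{k+1}.
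\]
We have $f_k^T\hat z_k>0$, $f_{k+1}^T\hat d_k=-2$, and $f_i^T\hat d_k=0$ for $i<k$. Each step uses a new coordinate, and none uses the support of $h_0$. So (i)--(iii) hold. Since $\nm{\hat z_k}_1=(3/2)^kP$, the coefficient of $g_K$ gives
\[
\frac{\nm{z_K-z_0}_2}{\nm{z_0}_2}\ge\frac{\sqrt P}{2}\Big(\frac32\Big)^{K-1}>\frac{\sqrt n}{40}\Big(\frac32\Big)^{r-5}.
\]

\medskip
\noindent{\bf Case 2: $B/85>3/2$.} Let $j$ be the smallest index attaining the maximum in \eqref{eq:B}, and put
\[
R_0=\min\{t^{-2},n^{1/j}\}=B^{2(j+1)/j}.
\]
Let $R$ be the largest power of two not exceeding $R_0/100$, and let $\mu=R^{-1/2}$. As $B>100$, we have
\begin{equation}\label{eq:R}
R>R_0/200>2,\qquad R^j\le n/100<P,\qquad\theta\le t^2\le\mu^2/100 .
\end{equation}
If $j\ge2$, then $t^{-(j-1)}<\sqrt n$, since otherwise $j-1$ would also attain the maximum. Hence $B\ge t^{-(j-1)/j}$, and so $R_0t\ge B^{2(j+1)/j-j/(j-1)}\ge B>100$. This proves that
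\begin{equation}\label{eq:hidden}
\mu^2<2t\qquad\text{if }j\ge2 .
\end{equation}

\smallskip
\noindent\emph{The supports.} Call step $k$ collecting if $j+1$ divides $k$ or $k=K-1$, and spreading otherwise. Set $S_0=P$. Let $S_{k+1}=1$ after a collecting step and $S_{k+1}=RS_k$ after a spreading step. Then $S_1,\dots,S_K\in\{1,R,\dots,R^j\}$.

We choose mutually orthogonal vectors $h_1,\dots,h_K\in\{0,\pm1\}^Q$ such that $h_k$ has $S_k$ nonzero entries. Those with $S_k=1$ are new, distinct coordinate vectors. For each $S\in\{R,\dots,R^j\}$, those with $S_k=S$ are distinct rows of Sylvester--Hadamard matrices of order $S$, each matrix placed on a new group of $S$ coordinates. A new group is opened only when all $S$ rows of the previous one have been used. This takes at most $K+R+\dots+R^j\le K+2P$ coordinates. Together with $h_0$ and the $g_k$, we use at most $3P+2K\le Q$ coordinates. Vectors $h_k$ with different sizes $S_k$ have disjoint supports.

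\smallskip
\noindent\emph{The vectors $p_k$.} For a collecting step, take $p_k=\pm F(f_k)$ with
\[
f_k=h_k+2h_{k+1}-g_{k+1},\qquad\hat d_k=2h_{k+1}.
\]
By \eqref{eq:flat}, $p_k$ is regular and $\cT(p_k)=\pm E(\hat d_k)$. For a spreading step, let $k'$ be the first collecting step after $k$, and take $p_k=\pm E(f_k)$ with
\[
f_k=h_k+2g_k-\sum_{l=k+1}^{k'}(-\mu)^{l-k}h_l,\qquad\hat d_k=h_k+2g_k+\mu h_{k+1}.
\]
Here $\nm{f_k}_\infty=2$ and $S_k\le PR^{-(k'-k)}$, so
\[
\nm{f_k}_2^2=4+(k'-k+1)S_k\le4+2P/R\le6P\mu^2 .
\]
Together with \eqref{eq:tau} and \eqref{eq:R}, this gives
\[
4t^2\le\tau(p_k)^2\le4\theta+\nm{f_k}_2^2/Q\le\mu^2/25+\mu^2/2<\mu^2 .
\]
Thus the entries of modulus $2$, $1$ and $\mu$ lie strictly above the threshold. Any other nonzero entries have modulus at most $\mu^2$ and occur only if $j\ge2$. By \eqref{eq:hidden} they lie strictly below it. Again $p_k$ is regular and $\cT(p_k)=\pm E(\hat d_k)$.

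\smallskip
\noindent\emph{Conditions {\rm(ii)} and {\rm(iii)}.} Let $i<k$. If step $i$ is collecting, then $f_i$ and $\hat d_k$ have one of the orthogonal vectors $h_l,g_l$ in common only when $k=i+1$ is spreading. In that case $f_i^T\hat d_k=2-2=0$. If step $i$ is spreading, they have one in common only when $k$ precedes the first collecting step after $i$. In that case
\[
f_i^T\hat d_k=-(-\mu)^{k-i}\big(S_k-\mu^2S_{k+1}\big)=0 .
\]
This proves (ii). For (iii), take $j_k$ to be the position of $h_{k+1}$ in a collecting step and that of $g_k$ in a spreading step. Take $j_*$ in the support of $h_0$, which is never selected because step $0$ is collecting.

\smallskip
\noindent\emph{Condition {\rm(i)} and the growth.} By \eqref{eq:half}, $\hat z_k$ lies in the span of $h_0,\dots,h_k$ and $g_1,\dots,g_{k-1}$. Hence $f_k^T\hat z_k=h_k^T\hat z_k$ and $f_{k+1}^T\hat z_k=0$. Put $a_k=|h_k^T\hat z_k|$, so that $a_0=P$. Taking the inner product of \eqref{eq:half} with $h_{k+1}$, we find
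\[
a_{k+1}=\frac{a_k}{2}\quad\text{(collecting)},\qquad
a_{k+1}=\frac{\mu S_{k+1}}{2S_k+4}\,a_k\ge\frac{\sqrt R}{6}\,a_k\quad\text{(spreading)}.
\]
In particular $a_k>0$, and we choose the sign of $p_k$ so that $\lambda_k>0$. Then $\lambda_kp_{k+1}^Td_k=p_{k+1}^T(z_k-z_{k+1})=-p_{k+1}^Tz_{k+1}<0$, which proves (i).

Steps $0$ and $K-1$ are collecting. Of the $K-2$ steps between them, at least $(K-2)j/(j+1)$ are spreading. By \eqref{eq:R},
\[
a_K\ge\frac P4\Big(\frac{R^{j/(2j+2)}}{6}\Big)^{K-2}\ge\frac P4\Big(\frac{B}{6\sqrt{200}}\Big)^{K-2}\ge\frac P4\Big(\frac B{85}\Big)^{r-5}.
\]
Finally, $h_K$ is a unit vector orthogonal to $h_0$, so
\[
\frac{\nm{z_K-z_0}_2}{\nm{z_0}_2}\ge\frac{a_K}{\sqrt P}>\frac{\sqrt n}{40}\Big(\frac B{85}\Big)^{r-5}.
\]
In both cases Lemma \ref{lem:real} now yields \eqref{eq:lower}.
\end{proof}

\begin{remark}
Zero rows can be appended to $A$ and $b$ without changing the iterates. Theorem \ref{thm:lower} therefore also applies in the setting $m\ge n$ of \cite{WCZ22}. There is no analogous growth for RGDR on a consistent system, because each of its steps is an orthogonal projection onto a hyperplane that contains all solutions.
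\end{remark}

\section{Dependence on the relaxation parameter}\label{sec4}
We first show that the growth is not caused by rank deficiency. For nonsingular $A$, $x^*=A^{-1}b\ne0$ and $x^{(0)}=0$, let ${\sf RSE}_k=\nm{x^{(k)}-x^*}_2/\nm{x^*}_2$. This is the relative solution error used as the stopping criterion in \cite{WCZ22}.

\begin{corollary}\label{cor:RSE}
For every $\theta\in[0,1]$ and every nonsingular $n$-by-$n$ system with unit columns, ${\sf RSE}_k\le\sqrt n\,(1+12B)^n$ for all $k$. If $\theta<1$ and $n\ge60$ is divisible by $4$, there is such a system with
\[
{\sf RSE}_k>\frac{\sqrt n}{40}\max\Big\{\frac32,\frac B{85}\Big\}^{\lfloor n/12\rfloor-5}-1
\]
for some $k\le n/6$. This inequality persists under all sufficiently small perturbations of the data that keep the columns normalized.
\end{corollary}

\begin{proof}
The upper bound is contained in Theorem \ref{thm:upper}. For the lower bound, take $r=\lfloor n/12\rfloor$ in Theorem \ref{thm:lower} and append zero rows to make $A$ square. Since $\theta<1$, regularity means that no entry of $y^{(k)}$ lies on the threshold for $k<2r-7$. By induction on $k$, the selected index sets are constant near $(A,b)$, and $x^{(2r-7)}$ depends continuously on the data there. Nonsingular matrices are dense among square matrices with unit columns. Choose such a matrix $\widetilde A$ close to $A$, with right-hand side $\widetilde Ax^\circ$. Then $x^*=x^\circ$, and the claim follows from \eqref{eq:lower} and the triangle inequality.
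\end{proof}

We now evaluate $B$ in three ranges of the parameter. Throughout, $n$ is divisible by $4$ and $5\le r\le n/12$.

\medskip
\noindent{\bf Case 1: a fixed parameter $\theta>0$.} Here $B\le\theta^{-1/2}$, and $B\to\theta^{-1/2}$ as $n\to\infty$. Apart from the factor $\sqrt n$, the worst-case growth is exponential in the rank. For large $n$, its base lies within absolute constant factors of $\theta^{-1/2}$.

\medskip
\noindent{\bf Case 2: the mean threshold $\theta=0$.} Here $t=n^{-1/2}$ and $B=n^{1/4}$, so
\[
\frac{\sqrt n}{40}\Big(\frac{n^{1/4}}{85}\Big)^{r-5}\le\Gamma_0(n,r)\le\sqrt n\,\big(13\,n^{1/4}\big)^r .
\]
In particular, no bound of the form $n^CC^r$ with an absolute constant $C$ is possible. By Corollary \ref{cor:RSE}, the largest relative solution error on nonsingular systems with unit columns is $n^{\Theta(n)}$. The same order holds for all $\theta\le1/n$, because then $(n/2)^{1/4}\le B\le n^{1/4}$.

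\medskip
\noindent{\bf Case 3: the transition $\theta=n^{-\alpha}$ with $0<\alpha\le1$.} Since $\theta\le t^2\le2\theta$, we have $n^{\beta(\alpha)}/\sqrt2\le B\le n^{\beta(\alpha)}$, where
\[
\beta(\alpha)=\max_{j=1,2,\dots}\frac{\min\{j\alpha,1\}}{2(j+1)} .
\]
It follows from \eqref{eq:main} that
\[
\Gamma_\theta(n,r)=n^{(\beta(\alpha)+o(1))\,r}\qquad\text{as }r\to\infty,
\]
uniformly for $n\ge12r$. On the interval $1/(j+1)\le\alpha\le1/j$ the exponent is
\[
\beta(\alpha)=\max\Big\{\frac{j\alpha}{2j+2},\ \frac1{2j+4}\Big\}.
\]
Its first pieces are listed in Table \ref{tab:beta}. On a sloping piece, the threshold limits how far each step can spread the error. On a plateau, the worst cycle is limited by the number of coordinates instead. Lowering $\theta$ then has no effect on the exponent until a cycle with one step fewer overtakes it.

\begin{table}[ht]
\centering\renewcommand\arraystretch{1.4}
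\caption{The growth exponent $\beta(\alpha)$ of RGDC for $\theta=n^{-\alpha}$.}\label{tab:beta}
\medskip
\begin{tabular}{ccccccc}
\hline
$\alpha$&$[\frac23,1]$&$[\frac12,\frac23]$&$[\frac38,\frac12]$&$[\frac13,\frac38]$&$[\frac4{15},\frac13]$&$[\frac14,\frac4{15}]$\\
\hline
$\beta(\alpha)$&$\alpha/4$&$1/6$&$\alpha/3$&$1/8$&$3\alpha/8$&$1/10$\\
spreading steps per cycle&1&2&2&3&3&4\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec5}
For matrices with unit columns, the residual estimate for RGDC can be supplemented by a bound on the solution error that does not involve the condition number. This bound is exponential in the rank, with the base $B(n,\theta)$ of \eqref{eq:B}. For $n$ divisible by $4$ and ranks up to $n/12$, our examples show that the base is optimal up to an absolute constant for every $\theta\in[0,1]$. Small relaxation parameters gave the fewest iterations in the experiments of \cite{WCZ22}, but they have the largest base, and at $\theta=0$ the growth is superexponential in $n$.

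Some questions remain. We have not optimized the constants $12$ and $85$, so the exact base for a given $\theta$ is not determined. For nonsingular systems and $\theta=0$, Corollary \ref{cor:RSE} places the worst relative error between $n^{(1/48-o(1))n}$ and $n^{(1/4+o(1))n}$. Finally, our matrices have very widely separated singular values, and it would be useful to know the worst-case growth under a prescribed bound on the condition number.

\end{document}
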